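# The Limits of MDL and Bayes Factors in Probably Almost Discriminative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamanishi (1995) bounded the sample size that an MDL algorithm needs to discriminate a known stochastic rule from every rule of a class at divergence more than $\varepsilon$, when the instance distribution is arbitrary and unknown. We determine how much can be gained by changing the code. We allow every two-part code and every Bayes mixture, over any hypotheses, subject to two conditions: the code is fixed before the instances are seen, and the null is rejected only when the code saves the $\ln(1/\delta_1)$ nats that guarantee Type 1 error at most $\delta_1$. The null is the fair coin and the error levels are fixed.

For rules on $k$ fixed cells, with $k$ large and $1/k\le\varepsilon\le\varepsilon_0$, the best such algorithm needs $\Theta(k/(\varepsilon+\varepsilon^2\ln^2k))$ examples. For Lipschitz rules on $[0,1]$ it needs $\Theta((\varepsilon\ln\frac1\varepsilon)^{-3/2})$ examples, whereas a chi-squared test needs only $O(\varepsilon^{-5/4})$. Thus a better code can improve Yamanishi's parameter-count and resolvability terms by logarithmic factors, but no code or prior of this kind improves their exponents.

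**Keywords:** PAD-learning, MDL principle, Bayes factor, index of resolvability, lower bound

## 1. Introduction

### 1.1. Basic problem

We observe $m$ independent pairs $(X_j,Y_j)$. The instances $X_j$ have an unknown distribution $Q$. The binary labels follow either a known rule $P^*$ or an unknown member $\tilde P$ of a target class, at Kullback-Leibler divergence more than $\varepsilon$ from $P^*$. PAD (Probably Almost Discriminative) learning asks us to decide which, with Type 1 and Type 2 error probabilities at most $\delta_1$ and $\delta_2$ for every $Q$.

The MDL algorithm of Yamanishi (1995) rejects $P^*$ when a two-part code describes the labels sufficiently more briefly than $P^*$ does. Kraft's inequality controls its Type 1 error. A Bayes factor test works in the same way, with a mixture as the code.

Yamanishi's bounds contain the term $\frac k\varepsilon\ln\frac k\varepsilon$ for rules with $k$ parameters. For classes that $k$ parameters approximate within divergence $O(k^{-\alpha})$, they contain the term $\varepsilon^{-(\alpha+1)/\alpha}\ln\frac1\varepsilon$, which comes from the index of resolvability. These are the sample sizes associated with *estimating* the rule. Testing is often much cheaper than estimation, and a test needs to save only a constant number of nats. We ask whether a code designed for testing can exploit this.

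### 1.2. Purposes of this paper

Our first purpose is to prove a lower bound that holds for all codes and priors at once. Yamanishi (1995, Section 4.2) compares information criteria through upper bounds and notes the absence of lower bounds. Ours covers every criterion whose penalty satisfies Kraft's inequality and whose threshold is justified by it.

Our second purpose is to construct codes that attain the lower bound up to a constant factor, in one parametric and one non-parametric problem.

### 1.3. Related work

Lower bounds on coding redundancy (Rissanen, 1984; Merhav & Feder, 1995) show that a universal code must lose something against the true rule. They do not show that it fails to beat the null. Indeed, in Gaussian sequence models, mixtures over random signs lead to optimal tests far below the estimation rate (Ingster & Suslina, 2003). The obstruction found here comes from not knowing $Q$.

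Not knowing $Q$ is much less harmful to unrestricted tests. Our $k$-cell problem reduces to two-sample testing in Hellinger distance, which takes $O(k^{3/4}/\varepsilon)$ examples (Daskalakis, Kamath & Wright, 2018). The lower bounds of that literature, including the matching one of Diakonikolas and Kane (2016), use heavy uninformative elements, an idea going back to Batu et al. (2013). We borrow this idea, but use heavy cells of many sizes to make the code lose length. We also use truncation of likelihood ratios, a standard device in Ingster's theory.

The closest results in spirit are those of Robins and Ritov (1997) and Ritov et al. (2014), who show that priors ignoring the design can estimate functionals badly. Livni and Moran (2020) prove a limitation of PAC-Bayes bounds for thresholds. Aerts, Claeskens and Hart (2004) analyze the power of particular BIC-based tests. We know of no earlier result that determines the best testing rate over all design-independent priors, or separates it polynomially from the rate of unrestricted tests.

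### 1.4. Summary of results

Let $P^*$ be the fair coin, fix $\delta_1+\delta_2<1$, and take the worst case over $Q$. A *code-based* algorithm uses a two-part code or mixture fixed in advance, and rejects when it saves $\ln(1/\delta_1)$ nats. For small $\varepsilon$ and label probabilities in $[1/4,3/4]$, we prove the third column below.

| Target class | Term in Yamanishi's bound | Best code-based algorithm | Unrestricted algorithm |
|---|---|---|---|
| $k$ fixed cells, $k$ large, $\varepsilon\ge1/k$ | $\frac k\varepsilon\ln\frac k\varepsilon$ | $\Theta\big(\frac{k}{\varepsilon+\varepsilon^2\ln^2k}\big)$ | $O(k^{3/4}/\varepsilon)$ |
| Lipschitz on $[0,1]$ | $\varepsilon^{-3/2}\ln\frac1\varepsilon$ | $\Theta\big((\varepsilon\ln\frac1\varepsilon)^{-3/2}\big)$ | $O(\varepsilon^{-5/4})$ |

The lower bounds hold for mixtures, and two-part codes attain them. We also show that code-based algorithms cannot improve the exponent $(\alpha+1)/\alpha$ for any $\alpha>0$, and we give a lower bound for all symmetric convex classes.

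The lower bounds apply to any family of nulls containing the fair coin. The upper bounds are for the fair coin only, and we make no claim about their running time. Our hard distributions $Q$ are very uneven. They are allowed in Yamanishi's Definition 1, Theorems 3 and 12, and Corollary 13, but they violate the density conditions of his Theorem 15.

### 1.5. Organization of paper

Section 2 defines the model and Section 3 collects three lemmas. Section 4 proves the main lower bound and treats the parametric case. Section 5 relates the bounds to shattering. Section 6 treats the non-parametric case, and Section 7 lists open questions.

## 2. Code-based PAD-learning model

We identify a rule $P$ with its *bias function* $f(x)=2P(1\mid x)-1\in[-1,1]$, and put $Z_j=2Y_j-1$. The null is $f=0$. The divergence of $f$ from the null is
$$d(f)=\int\sum_{r\ge1}\frac{f^{2r}}{2r(2r-1)}\,dQ,\qquad\text{so}\qquad \tfrac12\int f^2dQ\le d(f)\le\int f^2dQ. \tag{1}$$
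A hypothesis with bias function $\theta$ has likelihood ratio
$$\Lambda_\theta=\prod_{j=1}^m(1+\theta(X_j)Z_j).$$

**Definition 1 (Code-Based Discrimination).** A *prior* is a measure $\pi$ of mass at most one on any family of bias functions, with $\theta(x)$ jointly measurable. Its Bayes factor is $B_\pi=\int\Lambda_\theta\,d\pi(\theta)$.

A *two-part code* is a countable family of bias functions with lengths $\ell$ satisfying $\sum_\theta e^{-\ell(\theta)}\le1$. Its statistic is $T_\ell=\sup_\theta e^{-\ell(\theta)}\Lambda_\theta$.

The corresponding algorithms reject the null when their statistic is at least $1/\delta_1$. For a class $\mathcal F$ of bias functions, $m_{\rm mix}(\mathcal F,\varepsilon)$ is the least $m$ at which some prior has Type 2 error at most $\delta_2$ for all $Q$ and all $f\in\mathcal F$ with $d(f)>\varepsilon$. We define $m_{\rm two}(\mathcal F,\varepsilon)$ likewise for two-part codes.

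The code may depend on $\mathcal F,m,\varepsilon,\delta_1,\delta_2$, and its hypotheses need not lie in $\mathcal F$. Under the null $EB_\pi\le1$, so the Type 1 error is at most $\delta_1$. Since $T_\ell\le B_\pi$ for $\pi=e^{-\ell}$, the same holds for two-part codes, and
$$m_{\rm mix}\le m_{\rm two}.$$

Yamanishi's algorithm rejects when $T_\ell\ge e^{m\varepsilon/2}$. His sample sizes make this threshold at least $1/\delta_1$, so our lower bounds cover it.

Throughout, $\delta_1,\delta_2>0$ are fixed and $\delta_1+\delta_2<1$. The positive constants $c,C,k_0,\varepsilon_0$ may depend on them, and $c,C$ may change from line to line.

## 3. Preliminaries

The first lemma describes a single cell with expected count $\lambda$ and bias $b$.

**Lemma 2.** *Let $U,V$ be independent Poisson variables with means $\lambda(1+b)/2$ and $\lambda(1-b)/2$. For $|\theta|\le1$ put $\Lambda=(1+\theta)^U(1-\theta)^V$.*

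(A) *$E\Lambda=e^{\lambda b\theta}$ and $E\Lambda^2=e^{\lambda\theta^2+2\lambda b\theta}$.*

(B) *Let $L\ge1$ and $W=400L$. Let $A$ be the event that $\lambda<W$ or $|U-V|\le4\sqrt{\lambda L}$. If $\lambda b^2\le1$, then $\Pr[A^c]\le2e^{-L}$. If $\lambda\theta^2\ge W$, then $E[\Lambda1_A]\le1/2$.*

*Proof.* Part (A) follows from the Poisson generating function.

For the first claim in (B), we may assume $\lambda\ge W$. Put $s=\sqrt{L/\lambda}\le1$. Then
$$\ln Ee^{\pm s(U-V)}=\lambda(\cosh s-1)\pm\lambda b\sinh s\le\lambda s^2+2\lambda|b|s\le3L.$$
Markov's inequality gives the claim, since $4s\sqrt{\lambda L}=4L$.

For the second claim, put $v=\lambda\theta^2\ge W$. Then $\lambda\ge W$, so $1_A\le\exp(4\sqrt{Lv}-\theta(U-V))$. For $|w|\le1$,
$$1-(1+w)e^{-w}=w^2\int_0^1ye^{-wy}dy\ge w^2/4.$$
Applying this with $w=\pm\theta$ in the generating function gives
$$E[\Lambda1_A]\le\exp(4\sqrt{Lv}-v/4)\le e^{-v/20}\le1/2.\qquad\square$$

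The next inequality is known (see Dümbgen & Wellner, 2020).

**Lemma 3.** *For $0<p<1$, each point probability of $\mathrm{Binomial}(m,p)$ is at most $1/(1-p)$ times that of $\mathrm{Poisson}(mp)$.*

*Proof.* At $j\le m$, the logarithm of the ratio is $mp+m\ln(1-p)+\sum_{0\le i<j}g(i)$, where $g(s)=\ln\frac{1-s/m}{1-p}$. The function $g$ decreases and vanishes at $mp$. Hence the sum is at most
$$g(0)+\int_0^{mp}g(s)\,ds=-\ln(1-p)-m\ln(1-p)-mp.\qquad\square$$

The last lemma converts a mixture into a two-part code. It describes a hypothesis by its index in a random list, as in channel simulation (Harsha et al., 2010).

**Lemma 4.** *Let $m$ be large. Let $\pi$ be a probability measure on bias functions that are constant on the cells of one partition with at most $m^2$ cells. Some two-part code satisfies $T_\ell\ge B_\pi/m^5$ on every sample with $B_\pi\ge2$.*

*Proof.* Fix such a sample. Since $\Lambda_\theta\le2^m$,
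$$B_\pi\le1+\int_1^{2^m}\pi\{\Lambda_\theta>v\}\,dv.$$
So some $v\in[1,2^m]$ has $p:=\pi\{\Lambda_\theta>v\}\ge B_\pi/(2mv)\ge1/(m2^m)$.

Draw $\theta_1,\dots,\theta_{m^32^m}$ independently from $\pi$, and give $\theta_j$ length $\ln(jm)$, keeping the shortest length for repeats. Kraft's inequality holds for large $m$. Except with probability $e^{-m^2}$, some $j\le\lceil m^2/p\rceil$ has $\Lambda_{\theta_j}>v$. In that case
$$T_\ell\ge \frac{vp}{2m^3}\ge \frac{B_\pi}{4m^4}.$$
There are at most $(2m^2)^m<e^{m^2}$ sequences of cells and labels. Hence one list works for all of them. □

## 4. Sample complexity bounds for code-based discrimination: Parametric case

### 4.1. A lower bound for all codes

**Definition 5 (Cube).** Let $0<a\le1$. A class $\mathcal F$ *contains a $(k,a)$-cube* if there are disjoint sets $S_0,\dots,S_k$, carrying probability measures $\nu_0,\dots,\nu_k$, such that the following holds. For every $(b_1,\dots,b_k)\in\{-a,0,a\}^k$, some $f\in\mathcal F$ equals $0$ on $S_0$ and equals $b_i$ on $S_i$ for $1\le i\le k$.

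**Theorem 6.** *For every $\eta>0$ there are $c,k_0>0$ with the following property. Suppose that $\mathcal F$ contains a $(k,a)$-cube, $k\ge k_0$, $\varepsilon\le ca^2$, and*
$$m\le\frac{ck}{\varepsilon}\min\left\{\max\Big(a,\frac1{\ln k}\Big),\ \frac{a^2}{\varepsilon\ln^2k}\right\}. \tag{2}$$
*Then for every prior $\pi$ and every $t\ge1$, there are $f\in\mathcal F$ and a mixture $Q$ of the $\nu_i$ such that $d(f)>\varepsilon$ and*
$$\Pr[B_\pi\ge t]\le1/t+\eta.$$
*In particular, taking $\eta<1-\delta_1-\delta_2$ shows that $m_{\rm mix}(\mathcal F,\varepsilon)$ exceeds the right side of (2).*

In the proof, each cell is randomly made either a *signal* cell or a heavier unbiased *decoy*. A hypothesis that assigns bias $\theta$ to a cell gains on average if it is a signal cell. It almost certainly loses if it is a decoy of size well above $\theta^{-2}\ln k$. We choose the decoy sizes so that the loss cancels the gain for all $\theta$ at once.

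*Proof.* Put
$$L=2\ln k,\quad W=400L,\quad J=\lceil2\log_2k\rceil,\quad u=9m\varepsilon/k,$$
$$\lambda_0=u/a^2,\quad \lambda_*=\max(\lambda_0,W),\quad \kappa=u\lambda_0W/\lambda_*=\min(u^2/a^2,\,uW).$$
Let $\beta>0$ be small in terms of $\eta$. For $c$ small enough, the hypotheses give
$$u\le1,\qquad\kappa\le\tfrac18,\qquad\frac{9\varepsilon}{a^2}(1+4JWu)\le\beta^2. \tag{3}$$

Define a random pair $(\lambda,b)$ as follows.

- *Decoy of type $j$*, for $1\le j\le J$: with probability $4\kappa2^{-j}$, take $(\lambda,b)=(2^j\lambda_*,0)$.
- *Signal*: with the remaining probability, which is at least $1/2$, take $\lambda=\lambda_0$ and $b=\pm a$ with a fair sign.

Then $\lambda b^2\le1$ always, and
$$E\lambda\le\lambda_0+4\kappa J\lambda_*=\lambda_0(1+4JWu)\le\beta^2m/k. \tag{4}$$
Given $(\lambda,b)$, define $U,V,A$ as in Lemma 2.

**Lemma 7.** *For every $\theta\in[-1,1]$,*
$$\Psi(\theta):=E\big[(1+\theta)^U(1-\theta)^V1_A\big]\le1+k^{-2},$$
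*where the expectation includes the choice of $(\lambda,b)$.*

*Proof of Lemma 7.* By Lemma 2, the conditional expectation for a decoy is at most $1$. It is at most $1/2$ for any cell with $\lambda\theta^2\ge W$. This settles the case $\lambda_0\theta^2\ge W$.

Otherwise $v:=\lambda_*\theta^2/W\le1$. Since $(\lambda_0a\theta)^2=\kappa v\le1$, the conditional expectation for a signal cell is at most $\cosh(\lambda_0a\theta)\le1+\kappa v$. Therefore
$$\Psi(\theta)\le1+\kappa v-2\kappa\sum_{1\le j\le J,\ 2^jv\ge1}2^{-j}.$$
If $v\ge2^{-J}$, the first term of the sum is at least $v/2$, so $\Psi(\theta)\le1$. If $v<2^{-J}$, then $\kappa v\le k^{-2}$. □

Now draw $k$ independent pairs $(\lambda^{(i)},b_i)$. Let $\Gamma$ be the event that $p:=\sum_i\lambda^{(i)}/m\le\beta$ and at least $k/4$ of the cells are signal cells. By (4) and the inequalities of Markov and Hoeffding,
$$\Pr[\Gamma]\ge1-\beta-e^{-k/8}.$$
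On $\Gamma$, let $f\in\mathcal F$ realize $(b_1,\dots,b_k)$, and let
$$Q=(1-p)\nu_0+\sum_{i=1}^k\frac{\lambda^{(i)}}m\nu_i.$$
By (1), $d(f)\ge ku/(8m)>\varepsilon$.

Draw $m$ examples from $(Q,f)$. Let $U_i,V_i$ count the positive and negative examples in $S_i$. Let $A^*$ be the event that $A$ holds in each of the cells $1,\dots,k$.

Fix any hypothesis $\theta$ and put $\theta_i=\int\theta\,d\nu_i$. Given their cells and labels, the instances are independent with laws $\nu_i$, because $f$ is constant on each cell. So the conditional expectation of $\Lambda_\theta$ is
$$\prod_{i=0}^k(1+\theta_i)^{U_i}(1-\theta_i)^{V_i}.$$
The factor for $i=0$ averages to one over the fair labels in $S_0$.

Given its total, the vector $(U_i,V_i)_{i=1}^k$ has the same multinomial law as the corresponding vector of independent Poisson variables. The two totals are $\mathrm{Binomial}(m,p)$ and $\mathrm{Poisson}(mp)$. By Lemma 3, passing to Poisson counts costs a factor of at most $1/(1-\beta)$. After doing so we drop the restriction to $\Gamma$, which makes the cells independent. Lemmas 7 and 2 give
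$$E[\Lambda_\theta1_{\Gamma\cap A^*}]\le\frac{\prod_{i=1}^k\Psi(\theta_i)}{1-\beta}\le\frac{e^{1/k}}{1-\beta},\qquad \Pr[\Gamma\setminus A^*]\le\frac{2/k}{1-\beta}.$$

The events $\Gamma$ and $A^*$ do not depend on $\theta$. We may therefore integrate against $\pi$ and apply Markov's inequality:
$$\Pr[B_\pi\ge t\mid\Gamma]\le\frac{e^{1/k}/t+2/k}{(1-\beta)(1-\beta-e^{-k/8})}\le\frac1t+\eta$$
for small $\beta$ and large $k$. Some outcome in $\Gamma$ satisfies the same bound. □

### 4.2. A matching two-part code

The logarithms in (2) are not artifacts of the proof. We show this with priors that alter only a small random fraction of the cells.

For a pair $(Q,f)$ and a partition into $K$ cells $S_i$, put $n_i=mQ(S_i)$. Let $f_i$ be the $Q$-average of $f$ on $S_i$, or zero if $n_i=0$. Put
$$G(N)=\sum_{i:\,n_i\le N}n_i^2f_i^2.$$
Call $N$ *admissible* if it is a power of two in $[\ln m,2m]$.

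**Lemma 8.** *Let $m$ be large. Take at most $m$ partitions that have a common refinement with at most $m^{81/80}$ cells. There is a two-part code such that, for every $(Q,f)$, either $\Pr[T_\ell\ge m]\ge1-1/m$, or every one of the partitions satisfies the following, with $C$ an absolute constant.*

(a) *$n_if_i^2\le192\ln m$ for all $i$.*

(b) *$G(N)\le CN(K+m^{1/5})/\ln m$ for all admissible $N$.*

(c) *For some $N_1$,*
$$G(N_1)\le \frac{Cm}{\ln^2m}\qquad\text{and}\qquad\sum_{n_i>N_1}n_if_i^2\le C(Km^{-1/40}+m^{1/5})\ln m.$$

*Proof.* Let $\tau=1/20$ and $\rho=m^{-2\tau}$. Fix $s>0$ with $s+2\sqrt{192s}\le\tau$. Let $\pi$ be the uniform mixture of the following components, of which there are at most $m^5$.

- For each cell $S$ of each partition and each $1\le j\le m$: the point masses at $2^{-j}1_S$ and $-2^{-j}1_S$.
- For each partition and each admissible $N$: the prior that independently gives each cell bias $0$ with probability $1-\rho$, and bias $\pm\theta_N$ with probability $\rho/2$ each. Here $\theta_N^2=s\ln m/N$.

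Apply Lemma 4 to $\pi$. Suppose that the Bayes factor $B$ of some component satisfies
$$E[1/B]\le m^{-12}. \tag{5}$$
Then $B\ge m^{11}$ with probability at least $1-1/m$. In that event $B_\pi\ge m^6$ and $T_\ell\ge m$. So we assume that no component satisfies (5), and derive (a)–(c). We use the inequality
$$1/(1+w)\le1-w+2w^2\qquad(w\ge-1/2). \tag{6}$$

*Proof of (a).* If (a) fails at $i$, then $|f_i|\ge m^{-1/2}$. Take the component $\theta1_{S_i}$, where $\theta$ has the sign of $f_i$ and $|f_i|/8<|\theta|\le|f_i|/4$. By (6) and independence,
$$E[1/B]\le\exp(-n_i(\theta f_i-2\theta^2))\le\exp(-n_if_i^2/16)\le m^{-12},$$
a contradiction.

*Proof of (b).* For the component indexed by $N$, we have $B=\prod_i(1+\rho(R_i-1))$. Here $R_i$ is the average of the likelihood ratios of $\theta_N$ and $-\theta_N$ on cell $i$.

First let the sample size be $\mathrm{Poisson}(m)$, so that the cells are independent. If $n_i\le N$, Lemma 2(A) and (a) give
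$$ER_i=\cosh(n_if_i\theta_N)\ge1+\tfrac12n_i^2f_i^2\theta_N^2,$$
$$E(R_i-1)^2\le ER_i^2\le\exp(n_i\theta_N^2+2n_i|f_i|\theta_N)\le m^\tau.$$
Let $H(N)$ be the number of cells with $n_i>N$. Each of these contributes a factor of at most $1/(1-\rho)\le e^{2\rho}$ to $1/B$. By (6),
$$E[1/B]\le\exp\Big(-\rho\big[\tfrac12\theta_N^2G(N)-2H(N)-2Km^{-\tau}\big]\Big).$$
Conditioning the sample size to equal $m$ multiplies this bound by at most $e\sqrt m$.

Put $\Delta=Km^{-\tau}+m^{3\tau}$. If $\theta_N^2G(N)>4(H(N)+\Delta)$, the bound is at most $e\sqrt m\exp(-2m^\tau)$, which implies (5). Hence
$$G(N)\ln m\le(4/s)\,N\,(H(N)+\Delta). \tag{7}$$
Since $H(N)\le K$, this proves (b).

*Proof of (c).* Let $N_1$ be the largest power of two not exceeding $m^{1-\tau/2}/\Delta$. It is admissible because $K\le m^{1+\tau/4}$. Sum (7) over the powers of two in $[N_1,m/\Delta]$. There are at least $(\tau/2)\log_2m$ of them, and
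$$\sum_NNH(N)\le2\sum_in_i=2m,\qquad\sum_NN\Delta\le2m.$$
Since $G$ is nondecreasing, $G(N_1)\le Cm/\ln^2m$. At most $m/N_1\le2\Delta m^{\tau/2}$ cells have $n_i>N_1$, so (a) gives the second inequality. □

We will use (b) mostly in the form
$$\sum_{N/2<n_i\le N}n_if_i^2\le\frac{2G(N)}N\le\frac{C(K+m^{1/5})}{\ln m}\qquad(N\text{ admissible}). \tag{8}$$

**Theorem 9.** *Let $\mathcal F_k$ consist of the bias functions with $|f|\le1/2$ that are constant on each cell of a fixed partition into $k$ nonempty cells. For $k\ge k_0$ and $1/k\le\varepsilon\le\varepsilon_0$,*
$$\frac{ck}{\varepsilon+\varepsilon^2\ln^2k}\le m_{\rm mix}(\mathcal F_k,\varepsilon)\le m_{\rm two}(\mathcal F_k,\varepsilon)\le\frac{Ck}{\varepsilon+\varepsilon^2\ln^2k}.$$
*The lower bound also holds for $0<\varepsilon<1/k$.*

*Proof.* The class contains a $(k-1,1/2)$-cube, so Theorem 6 gives the lower bound.

For the upper bound, let $m=\lceil C_0k/(\varepsilon+\varepsilon^2\ln^2k)\rceil$, with $C_0\ge2$ to be chosen. For $k$ large in terms of $C_0$, we have $k/\ln^2k\le m\le k^3$. Use the code of Lemma 8 for the given partition. Since $m\ge\max(1/\delta_1,1/\delta_2)$, it suffices to show that (a)–(c) contradict $d(f)>\varepsilon$.

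Assume that they hold. By (1), $m\varepsilon<\sum_in_if_i^2$. Let $N_0$ be the least admissible number. Since $n_if_i^2\le1+n_i^2f_i^2$, the cells with $n_i\le N_0$ contribute at most $k+G(N_0)\le Ck$. The other cells fall into $O(\ln m)$ ranges of the form (8). Thus
$$m\varepsilon\le Ck.$$
Next, (c) and the Cauchy-Schwarz inequality give
$$m\varepsilon\le\sqrt{kG(N_1)}+k/\ln^2k\le C\sqrt{km}/\ln k,$$
so $m\varepsilon^2\ln^2k\le Ck$. Adding the two bounds gives $C_0\le C$, where $C$ is absolute. This is false for large $C_0$. □

### 4.3. Comparison with unrestricted discrimination

Consider the laws of $(\text{cell},Z)$ and $(\text{cell},-Z)$. They coincide under the null. Under $f\in\mathcal F_k$ with $d(f)>\varepsilon$, their squared Hellinger distance is $\int(1-\sqrt{1-f^2})\,dQ>\varepsilon/2$.

For two unknown distributions on $n$ points, equality can be distinguished from squared Hellinger distance at least $\zeta$, with constant error, using $O(n^{3/4}/\zeta)$ samples (Daskalakis et al., 2018, Theorem 5). So $O(k^{3/4}/\varepsilon)$ examples suffice here. By Theorem 9, every code-based algorithm needs more by a factor $\Omega(k^{1/4}/\ln^2k)$. The factor is $\Omega(k^{1/4})$ when $\varepsilon\le1/\ln^2k$.

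## 5. Relationship between code-based discrimination and shattering

A class $\mathcal F$ *$a$-shatters* $x_0,\dots,x_k$ if there are numbers $r_i$ such that every $\sigma\in\{\pm1\}^{k+1}$ has an $f_\sigma\in\mathcal F$ with $\sigma_i(f_\sigma(x_i)-r_i)\ge a$ for all $i$. Kearns and Schapire (1994) introduced this notion to prove lower bounds for estimation. For symmetric convex classes it also limits code-based testing.

**Corollary 10.** *Let $\mathcal F$ be convex, with $\mathcal F=-\mathcal F$. If $\mathcal F$ $C\sqrt\varepsilon$-shatters $k+1$ points, where $C$ is a sufficiently large constant and $k\ge k_0$, then*
$$m_{\rm mix}(\mathcal F,\varepsilon)\ge \frac{ck}{\varepsilon\ln^2k}.$$

*Proof.* Put $a=C\sqrt\varepsilon$. The functions $g_\sigma=(f_\sigma-f_{-\sigma})/2$ lie in $\mathcal F$ and satisfy $\sigma_ig_\sigma(x_i)\ge a$. The convex hull of their value vectors has support function at least $a\|w\|_1$ in each direction $w$. It therefore contains $[-a,a]^{k+1}$. Apply Theorem 6 with point masses $\nu_i$. □

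Little shattering does not guarantee that codes succeed. Yamanishi's worst-case bound contains a term $\ln|\mathcal M|/\varepsilon$, where $|\mathcal M|$ is the number of partitions. The next example shows that this term cannot be replaced by a function of the shattering dimension. It uses the binary search tree of Littlestone (1988), and is a testing analogue of the limitation found by Livni and Moran (2020).

**Proposition 11.** *Let $\mathcal F=\{\frac12\operatorname{sign}(x-z):z\in[0,1]\}$ on $[0,1]$, with $\operatorname{sign}0=1$, and let $\varepsilon\le1/8$. For each $r$, some subclass of size $2^r$ has $m_{\rm mix}\ge c\sqrt r$. Hence $m_{\rm mix}(\mathcal F,\varepsilon)=\infty$.*

*Proof.* Start with $[0,1]$. In round $i\le r$, let $I_i$ be the middle third of the current interval, and draw a fair sign $\sigma_i$. Continue in the left third if $\sigma_i=1$, and in the right third otherwise. Let $z$ be the midpoint of the final interval, so that $f=\sigma_i/2$ on $I_i$. Let $Q$ choose $i$ uniformly and then a uniform point of $I_i$. Then $d(f)>1/8$.

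The $m$ chosen indices are distinct except with probability at most $m^2/(2r)$. Condition on distinct indices and sort the examples by index. An instance in $I_i$ and all earlier examples are jointly independent of $\sigma_i$. So each label is fair given its instance and the earlier examples, and $E\Lambda_\theta=1$ for all $\theta$. Thus $\Pr[B_\pi\ge1/\delta_1]\le\delta_1+m^2/(2r)$ on average over the signs. □

In contrast, the statistic $\sup_z\frac1m\sum_jZ_j\operatorname{sign}(X_j-z)$ discriminates this class with $O(1)$ examples. It is $O(m^{-1/2})$ in probability under the null, by Kolmogorov's maximal inequality. Under an alternative, the average at the true $z$ has mean $1/2$.

## 6. Sample complexity bounds for code-based discrimination: Non-parametric case

Let $\mathcal F_{\rm Lip}$ be the class of 1-Lipschitz functions $f:[0,1]\to[-1/2,1/2]$. For every $Q$, rules on $K$ equal intervals approximate its members within divergence $O(K^{-2})$. Yamanishi's Corollary 13, which rests on the index of resolvability of Barron and Cover (1991), therefore applies with $\alpha=2$.

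**Theorem 12.** (A) *Lipschitz rules. For $\varepsilon\le\varepsilon_0$,*
$$c\Big(\varepsilon\ln\frac1\varepsilon\Big)^{-3/2}\le m_{\rm mix}(\mathcal F_{\rm Lip},\varepsilon)\le m_{\rm two}(\mathcal F_{\rm Lip},\varepsilon)\le C\Big(\varepsilon\ln\frac1\varepsilon\Big)^{-3/2}.$$

(B) *General approximation exponent. For every $\alpha>0$ there is a class $\mathcal F$ on $(0,1]$, with $|f|\le1/2$, that has the following two properties. For each $K$, rules on one fixed $K$-cell partition approximate its members within divergence $K^{-\alpha}$, for all $Q$. As $\varepsilon\to0$,*
$$m_{\rm mix}(\mathcal F,\varepsilon)=\Omega_\alpha\big(\varepsilon^{-(\alpha+1)/\alpha}/\ln^2(1/\varepsilon)\big).$$

*Both lower bounds hold even if $Q$ is required to have a density.*

*Proof of (A).* For the lower bound, let $k=\lfloor(\varepsilon\ln\frac1\varepsilon)^{-1/2}\rfloor$ and $a=1/(3k+1)$. Let $\nu_i$ be uniform on $S_i=[3ia,(3i+1)a]$. Linear interpolation across the gaps shows that $\mathcal F_{\rm Lip}$ contains a $(k,a)$-cube.

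The ratio $a^2/\varepsilon$ has order $\ln(1/\varepsilon)$. So Theorem 6 applies for small $\varepsilon$, and the minimum in (2) is at least $c/\ln(1/\varepsilon)$. This gives the lower bound.

For the upper bound, put $h=m^{-1/3}$. Let $b$ range over the numbers $2^{-j}$ in $[h/\ln m,1/4]$. For each $b$, partition $[0,1]$ into $K=2/b$ equal intervals. Use the code of Lemma 8 for these nested partitions. We claim that (a)–(c) imply
$$m\int f^2dQ\le Cm^{1/3}/\ln m. \tag{9}$$
For $m=\lceil C_0(\varepsilon\ln\frac1\varepsilon)^{-3/2}\rceil$ with $C_0$ large, (9) contradicts $d(f)>\varepsilon$. So it suffices to prove the claim.

The points where $|f|\le2h/\ln m$ contribute at most $4m^{1/3}/\ln^2m$ to (9). Every other point lies in one of the sets $E_b=\{b<|f|\le2b\}$. Let $I_b$ index the cells of the $b$-partition that meet $E_b$. On these cells $f$ has constant sign and $b/2\le|f|\le5b/2$. Hence
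$$m\int_{E_b}f^2dQ\le16\sum_{i\in I_b}n_if_i^2.$$

Each partition has its own threshold $N_1$ from (c). Since $K\le2m^{1/3}\ln m$, the cells with $n_i>N_1$ contribute $O(m^{1/3-1/40}\ln^3m)$ in total over all $b$, which is negligible. It remains to sum
$$s_b=\sum_{i\in I_b,\ n_i\le N_1}n_if_i^2$$
over $b$. There are three cases.

*Case 1: $b\le h$.* By (c) and the Cauchy-Schwarz inequality,
$$s_b\le\sqrt{G(N_1)K(5b/2)^2}\le C\sqrt{mb}/\ln m.$$
These bounds sum to $O(m^{1/3}/\ln m)$.

*Case 2: $h<b\le h\ln^2m$.* Put $N'=1/(b^2\ln m)$ and $N''=mb/\ln m$. Here $K\ge m^{1/5}$ and $\ln m\le N'<N''\le m$.

The cells with $n_i\le N'$ contribute at most $KN'(5b/2)^2\le C/(b\ln m)$. Those with $N''<n_i\le N_1$ contribute at most $G(N_1)/N''\le C/(b\ln m)$. The rest lie in at most $2+\log_2(mb^3)$ ranges of the form (8). Therefore
$$s_b\le\frac{C(1+\ln(b/h))}{b\ln m}.$$
These bounds sum to $O(1/(h\ln m))=O(m^{1/3}/\ln m)$.

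*Case 3: $b>h\ln^2m$.* By (a), $s_b\le C\ln m/b$. These bounds also sum to $O(m^{1/3}/\ln m)$.

This proves (9). □

*Proof of (B).* Let $\mathcal F$ consist of the functions that are constant on each interval $(2^{-i},2^{1-i}]$, $i\ge1$, with absolute value at most $i^{-\alpha/2}/2$ there. Keeping the first $K-1$ values and setting the rest to zero costs divergence at most $K^{-\alpha}$, by (1).

For every $k$ the class contains a $(k,a)$-cube with $a=(k+1)^{-\alpha/2}/2$ and uniform $\nu_i$. Take the largest $k$ for which the condition $\varepsilon\le ca^2$ of Theorem 6 holds. This $k$ has order $\varepsilon^{-1/\alpha}$, and the minimum in (2) is $\Omega(1/\ln^2k)$. □

For comparison, we check that the classical testing exponent $5/4$ (Ingster, 1987) remains attainable for arbitrary $Q$. The statistic is that of Chan et al. (2014), and the analysis is standard.

**Proposition 13.** *Some algorithm discriminates $\mathcal F_{\rm Lip}$ from the fair coin, for every $Q$, with $O(\varepsilon^{-5/4})$ examples.*

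*Proof.* For a partition into $K$ equal intervals, let $M_i=U_i+V_i$ and
$$\chi=\sum_{M_i\ge1}\Big(\frac{(U_i-V_i)^2}{M_i}-1\Big).$$
Given the counts $M_i$, the signs in cell $i$ are independent with mean $f_i$. Expanding the squares shows that $\chi$ has conditional mean $\mu=\sum_i(M_i-1)_+f_i^2$ and conditional variance at most $2K+4\mu$.

Put $b=\varepsilon^{1/8}$, and use two partitions, with $K_1=\lceil4/\sqrt\varepsilon\rceil$ and $K_2=\lceil2/b\rceil$. Reject if either has $\chi\ge C_0\sqrt K$. For large $C_0$, Chebyshev's inequality bounds the Type 1 error by $\delta_1$. It also bounds the conditional probability of $\chi<C_0\sqrt K$ by $\delta_2/2$ whenever $\mu\ge2C_0\sqrt K$.

Suppose $d(f)>\varepsilon$. One of the sets $E_1=\{\sqrt\varepsilon/2<|f|\le b\}$ and $E_2=\{|f|>b\}$ carries at least $\varepsilon/4$ of $\int f^2dQ$. Let $I$ index the cells of the corresponding partition that meet this set. On each such cell, the values of $f$ have one sign and are within a factor of two of each other. Thus
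$$\sum_{i\in I}n_if_i^2\ge m\varepsilon/16,\qquad \sum_{i\in I}f_i^2\le\max(4b^2K_1,K_2)=O(\varepsilon^{-1/4}).$$

The quantity $\sum_{i\in I}M_if_i^2$ is a sum of $m$ independent variables in $[0,1]$. By Chebyshev's inequality, it is at least $m\varepsilon/32$ except with probability $64/(m\varepsilon)$. In that event $\mu\ge m\varepsilon/32-O(\varepsilon^{-1/4})$. Since $\sqrt K=O(\varepsilon^{-1/4})$ for both partitions, $m=C\varepsilon^{-5/4}$ suffices. □

## 7. Conclusion

For the fair-coin null and an arbitrary unknown instance distribution, we have found the order of the best code-based sample size for Lipschitz rules, and for $k$-cell rules with $1/k\le\varepsilon\le\varepsilon_0$. In both cases it is within logarithmic factors of the corresponding term in Yamanishi's bound, and polynomially larger than an unrestricted test needs. The chi-squared test escapes the lower bound because it weights each cell by its observed count. A code fixed in advance must choose the size of its bet on a cell without that information.

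Three questions remain.

1) *Can calibration replace Kraft's inequality?* Theorem 6 bounds the power away from one at every fixed threshold $t>1$. It says nothing about thresholds that are at most one or tend to one, or about penalties that violate Kraft's inequality. We do not know whether such criteria can reach the exponent $5/4$ without using the observed instances in the penalty.

2) *What is the exact order for other nulls?* Our lower bounds persist when the worst case is also taken over nulls bounded away from zero and one, but the logarithmic factors could change.

3) *How uneven must $Q$ be?* The densities used in Theorem 12 are not uniformly bounded. It would be useful to know the best code-based rate as a function of upper and lower bounds on the density.

## References

Aerts, M., Claeskens, G., & Hart, J.D. (2004). Bayesian-motivated tests of function fit and their asymptotic frequentist properties. *Annals of Statistics*, 32, 2580–2615.

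Barron, A.R., & Cover, T.M. (1991). Minimum complexity density estimation. *IEEE Trans. on Information Theory*, 37, 1034–1054.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W.D., & White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM*, 60(1).

Chan, S.-O., Diakonikolas, I., Valiant, G., & Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *Proceedings of SODA*.

Daskalakis, C., Kamath, G., & Wright, J. (2018). Which distribution distances are sublinearly testable? *Proceedings of SODA*. arXiv:1708.00002.

Diakonikolas, I., & Kane, D.M. (2016). A new approach for testing properties of discrete distributions. *Proceedings of FOCS*.

Dümbgen, L., & Wellner, J.A. (2020). The density ratio of Poisson binomial versus Poisson distributions. *Statistics & Probability Letters*, 165.

Harsha, P., Jain, R., McAllester, D., & Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. on Information Theory*, 56, 438–449.

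Ingster, Yu.I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*, 31, 333–337.

Ingster, Yu.I., & Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kearns, M., & Schapire, R. (1994). Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences*, 48, 464–497.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 285–318.

Livni, R., & Moran, S. (2020). A limitation of the PAC-Bayes framework. *Proceedings of NeurIPS*.

Merhav, N., & Feder, M. (1995). A strong version of the redundancy-capacity theorem of universal coding. *IEEE Trans. on Information Theory*, 41, 714–722.

Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. on Information Theory*, 30, 629–636.

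Ritov, Y., Bickel, P.J., Gamst, A.C., & Kleijn, B.J.K. (2014). The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statistical Science*, 29, 619–639.

Robins, J.M., & Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 285–319.

Yamanishi, K. (1995). Probably almost discriminative learning. *Machine Learning*, 18, 23–50.
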